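# How Does Internal Covariate Shift Help SGD?

Claude

*Autonomous unpublished manuscript*

## Abstract

Internal covariate shift (ICS), the change in a layer's gradient caused by updates to the layers before it, is usually regarded as either harmful or irrelevant. We ask what stochastic gradient descent (SGD) would do without it, and find that ICS is the source of SGD's preference for flat minima under label noise. If only a fraction $\alpha$ of the ICS is kept, training undergoes a phase transition at $\alpha=1/2$, at every depth. Below this threshold, linear networks sharpen until their curvature is of the order of the inverse learning rate. They then fit exactly a fraction $1-2\alpha$ of the noise variance, however small the learning rate is.

## 1 Introduction

Backpropagation updates all layers of a network at once. Each layer therefore follows a gradient that the other updates have already made out of date. Ioffe and Szegedy [2] named the underlying phenomenon *internal covariate shift* and designed batch normalization (BatchNorm) to reduce it. Santurkar, Tsipras, Ilyas and Mądry [1] then defined ICS in terms of gradients. They observed that BatchNorm often increases it and still improves training.

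These findings suggest that ICS does little harm. They leave open whether it does any good. The definition in [1] offers a direct way to find out, since it compares the gradient a layer uses with the one it would use if there were no shift. We can train with the second gradient and see what is lost.

**Our Contributions.** We study SGD with a fraction $\alpha\in[0,1]$ of its ICS retained. Ordinary SGD with label noise is known to drift toward flat minima [3, 4, 5]. We show that in linear and ReLU networks *all of this drift comes from ICS*. When the layers are swept in a random direction, it is exactly proportional to $\alpha$.

With the input-to-output order used in [1], the effect is stronger. For $1/2<\alpha<1$, training can only settle at minima that are exponentially sharper, in the depth, than the flattest ones. For $\alpha\le 1/2$, the drift has no rest point at all.

Our main results determine where this process ends. They go beyond the existing small-learning-rate theory, because the iterates do not stay near the minima. Without ICS, a two-layer linear network converges, from almost every initialization, to a state in which it *reproduces each batch of noisy labels exactly*. For linear networks of any depth, we compute the limiting sharpness and loss as functions of $\alpha$.

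Finally, we show that two other known benefits of SGD noise, sparse recovery and the collapse of redundant units, also depend on ICS.

Section 2 defines the algorithm and Section 3 describes the mechanism. Section 4 states the results, which are proved in Appendix A. Sections 5 and 6 contain related work and conclusions.

## 2 SGD and internal covariate shift

Let $\theta=(W_1,\dots,W_k)$ be the parameters of a network with $k\ge2$ layers, and let $\mathcal L_t$ be the loss on the batch used at step $t$. Following [1, Definition 2.1], set

$$G_{t,i}=\nabla_i\mathcal L_t\big(W_1^{(t)},\dots,W_k^{(t)}\big),\qquad G'_{t,i}=\nabla_i\mathcal L_t\big(W_1^{(t+1)},\dots,W_{i-1}^{(t+1)},W_i^{(t)},\dots,W_k^{(t)}\big).$$

The ICS of layer $i$ is $\|G_{t,i}-G'_{t,i}\|$.

### 2.1 Can internal covariate shift be removed?

At the cost of extra gradient evaluations, we can remove any part of it while keeping the architecture, data and learning rate $\eta$ fixed.

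**Definition 2.1.** *SGD with shift $\alpha$* performs, for $i=1,\dots,k$ in turn,
$$W_i^{(t+1)}=W_i^{(t)}-\eta\big(G'_{t,i}+\alpha\,(G_{t,i}-G'_{t,i})\big).$$

Thus $\alpha=1$ is ordinary SGD, and $\alpha=0$ has no ICS. We call this order a *forward sweep* and use it unless stated otherwise. In a *random sweep*, a fair coin decides at each step whether the order of the layers is reversed.

### 2.2 Does removing it matter?

The modification is only $O(\eta^2)$ per step, so all these algorithms approximate the same gradient flow. Consider, however, the network $vu$ trained on pure noise $\xi=\pm\sigma$. Near the origin, one step multiplies $(u,v)$ by
$$\begin{pmatrix}1&\eta\xi\\ \eta\xi&1+(1-\alpha)\eta^2\sigma^2\end{pmatrix},$$
whose determinant is $1-\alpha\eta^2\sigma^2$. Ordinary SGD contracts these useless weights, and the contraction of area is exactly proportional to the ICS.

## 3 Why does SGD prefer flat minima?

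We first describe the mechanism informally. At a minimum, a noisy label on example $a$ moves the weights along $\nabla f_a$, where $f_a$ is the network's output. These moves cancel to first order. Their second-order effect is a drift along $-\nabla^2f_a\nabla f_a$, which decreases the sharpness $\sum_a\|\nabla f_a\|^2$ [3].

A ReLU network is locally affine in each single layer, so the diagonal blocks of $\nabla^2f_a$ vanish. The drift therefore consists entirely of cross-layer terms $\nabla^2_{ij}f_a\nabla_jf_a$. These same terms make up the expected value of $G'-G$, so correcting for ICS acts directly on the regularizer.

## 4 Theoretical Analysis

### 4.1 Setup

Let $f(\theta)\in\mathbb R^n$ be the outputs on the training set, $y$ the labels, and $\mathcal L=\frac12\|f-y\|^2$. Matrix norms are Frobenius norms unless marked otherwise. Step $t$ uses
$$\mathcal L_t(\theta)=\tfrac12\sum_a m_{t,a}\big(f_a(\theta)-y_a-\xi_{t,a}\big)^2 .$$
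The batch weights $m_t\ge0$ and the label noise $\xi_t$ are bounded, independent of each other, and i.i.d. over time. We assume that $\mathbb E m_{t,a}=1$, that $\xi_t$ has independent centered coordinates, and that $\mathbb E(m_{t,a}\xi_{t,a})^2=\sigma^2>0$.

As in [5], $\Gamma$ denotes a manifold of zero-loss points, near which $f$ is smooth and on which $\operatorname{rank}Df=\operatorname{codim}\Gamma$. For ReLU networks this excludes the kinks. Let $P$ be the orthogonal projection onto the tangent space of $\Gamma$. Define the *sharpness* of layer $i$ and of the network by
$$T_i=\|\partial f/\partial W_i\|^2,\qquad T=\textstyle\sum_iT_i .$$
On $\Gamma$ we have $T=\operatorname{tr}\nabla^2\mathcal L$.

A network is *plain* if $f$ is locally affine in each $W_i$. This covers linear and ReLU networks, including convolutional and residual ones. It is *homogeneous* if multiplying any one $W_i$ by $c>0$ multiplies $f$ by $c$. This covers linear and ReLU networks without biases or skip connections.

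The *whitened setting* is a deep linear network (DLN) with scalar output whose inputs are the standard basis of $\mathbb R^n$. Here $f=(W_k\cdots W_1)^\top$, $m_t\equiv1$, and $\xi_t$ is uniform on $\{\pm\sigma\}^n$.

### 4.2 Theoretical Results

We start with the motion along the minima.

**Theorem 4.1 (The effect of ICS on the implicit bias).** Let $b=\frac{\sigma^2}{4}PF$, where
$$F_i=-\nabla_iT+2(1-\alpha)\sum_{j<i}\nabla_iT_j\quad\text{(forward sweep)},$$
$$F_i=-\nabla_iT_i-\alpha\sum_{j\ne i}\nabla_iT_j\quad\text{(random sweep)}.$$
If $\varphi:[0,S]\to\Gamma$ solves $\dot\varphi=b(\varphi)$ with $\varphi(0)=\theta_0$, then $\max_{t\le S/\eta^2}\|\theta_t-\varphi(\eta^2t)\|\to0$ in probability as $\eta\to0$. For a plain network and random sweeps,
$$b=-\alpha\,\tfrac{\sigma^2}{4}\,P\nabla T .$$

We call $\varphi$ the *slow flow*. The case $\alpha=1$ is due to Li, Wang and Arora [5]. With random sweeps and no ICS, the slow flow of a plain network stands still. With forward sweeps it behaves very differently.

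**Theorem 4.2 (Half of the ICS is needed).** For a homogeneous network with $y\ne0$, put $q=2\alpha-1$. Along the slow flow,
$$\frac{d}{ds}\big(\|W_{i+1}\|^2-\|W_i\|^2\big)=\sigma^2\,(T_{i+1}-qT_i).\tag{1}$$

(a) If $\alpha\le1/2$, every maximal solution eventually leaves every compact subset of $\Gamma$ for good. For a DLN with square layers, spanning inputs and an invertible target matrix, $T\to\infty$.

(b) If $\alpha>1/2$, every solution that stays in a compact subset of $\Gamma$ satisfies
$$\liminf_{S\to\infty}\frac1S\int_0^ST\,ds\ \ge\ T_{\min}\cdot\frac1k\sum_{i=1}^kq^{\,i-(k+1)/2},$$
where $T_{\min}$ is the infimum of $T$ over the zero-loss points at which $f$ is smooth.

The 25-layer DLN of [1] is of the type in (a). At that depth, removing only a quarter of the ICS makes the factor in (b) larger than $300$.

At a fixed learning rate, the slow flow stops describing training once the sharpness is large. The next result follows training to its end. It rests on a quantity that is exactly monotone in discrete time.

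**Theorem 4.3 (Without ICS, the network fits the noise).** Train a network $x\mapsto v^\top Wx$ of any width with $\alpha=0$, and let $h_t=\eta\|v_t\|^2$.

(a) Suppose each batch consists of orthonormal inputs with arbitrary labels, and $\mathcal L_t$ is half the sum of squared errors. Then $E_t=(1-h_t)\exp(\eta\|W_t\|^2)$ satisfies
$$E_{t+1}\le E_t\exp\big(-2\eta^2h_t\,\mathcal L_t(\theta_t)\big)\qquad\text{whenever }h_t\le1 .$$
In particular, if $0<\|W_0\|\le\|v_0\|$ and $\sum_t\mathcal L_t(\theta_t)=\infty$, then $\sup_th_t\ge1$.

(b) In the whitened setting, for each $R$ there is $\eta_0>0$ with the following property. For every $\eta<\eta_0$ and almost every $\theta_0$ with $\|\theta_0\|\le R$, almost surely
$$h_t\to1\qquad\text{and}\qquad f(\theta_{t+1})-(y+\xi_t)\to0\qquad\text{as }t\to\infty .$$

The second layer grows until a single gradient step on the first layer fits the current batch. Choosing a smaller $\eta$ does not prevent this. Part (a) needs no injected noise: it applies to single-example SGD on any finite set of unit-norm inputs whose labels cannot be fit exactly.

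We now treat arbitrary depth and partial removal of ICS. Here $h_t=\eta\|W_k\cdots W_2\|^2$ is the learning rate times the top Hessian eigenvalue of the first layer.

**Theorem 4.4 (The exact noise floor).** In the whitened setting, with any depth and widths and $y\ne0$, start at a global minimum that is balanced, meaning $W_{i+1}^\top W_{i+1}=W_iW_i^\top$. Fix $2<N<2+\frac2{k-1}$ and let $t_*=\lfloor\eta^{-N}\rfloor$. If $\alpha<1/2$, then as $\eta\to0$, in probability,
$$h_{t_*}\to\frac{1-2\alpha}{1-\alpha},\qquad \frac1{t_*}\sum_{t<t_*}\frac{\|f(\theta_t)-y\|^2}{n\sigma^2}\to1-2\alpha .$$
If $\alpha>1/2$, both limits are $0$.

A small learning rate normally averages label noise away. In this setting it does so when more than half of the ICS is kept, and fails when less than half is kept. Neither limit depends on the depth.

We next turn to generalization. Let $f=X\beta$ with $\beta=u\odot v$, where $u,v\in\mathbb R^d$ are the two layers and $X$ is uniform on $\{\pm1\}^{n\times d}$. Let $y=X\beta^*$ for a $\kappa$-sparse unit vector $\beta^*$. We start from the minimum-norm interpolant $\beta_0=X^+y$, with $v=2\cdot\mathbf 1$ and $u=\beta_0/2$.

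**Theorem 4.5 (ICS enables sparse recovery).**

(a) If $\alpha=0$, the slow flow of either sweep has $\beta(s)=\beta_0$ for all $s$, and $\mathbb E\|\beta_0-\beta^*\|^2\ge1-n/d$.

(b) If $\alpha>0$ and $\beta^*$ is the unique minimum-$\ell_1$ interpolant, the slow flow of the random sweep has $\beta(s)\to\beta^*$.

The condition in (b) holds with high probability once $n\ge C\kappa\log d$ [19]. Part (b) is essentially the recovery theorem of [5], slowed by the factor $\alpha$. Part (a) shows that without ICS, from the same start and on the same time scale, $\Omega(d)$ samples are needed.

The example of Section 2.2 also extends to any smooth loss, any data and any learning rate.

**Observation 4.6 (Collapsing a unit requires ICS).** Consider a hidden unit whose activation is smooth and vanishes at $0$. Let $u$ be its incoming weights, in layer $i$, and $v$ its outgoing weights, in layer $i+1$. At $u=v=0$, the Jacobian of one step in $(u,v)$ has determinant $\det(I-\alpha\eta^2M\widetilde M^\top)$. Here $M=\nabla^2_{vu}\mathcal L_t$, $M'$ is the same matrix after the layers before $i$ are updated, and $\widetilde M=\alpha M+(1-\alpha)M'$.

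For $\alpha=0$, every product of these Jacobians has determinant one. The linearized dynamics therefore cannot contract toward the collapsed unit, as they can for ordinary SGD [10].

Finally, networks with BatchNorm are not plain, so the term $\nabla_iT_i$ survives.

**Observation 4.7 (BatchNorm flattens without ICS).** If $f$ is invariant to positive rescaling of $W_i$, as when layer $i$ is followed by full-batch BatchNorm, then $\frac{d}{ds}\|W_i\|^2=\sigma^2T_i$ along the slow flow, for every $\alpha$ and either sweep.

Since $T_i$ scales as $\|W_i\|^{-2}$, this familiar norm growth [20] is a flattening mechanism that does not depend on ICS.

## 5 Related work

The closest work is on label-noise SGD. Blanc et al. [3] discovered the drift toward flat minima, and Damian et al. [4] made the analysis global. Li et al. [5] derived the slow flow using ideas of Katzenberger [6], and our proof of Theorem 4.1 follows their method. Sparse recovery by label noise was shown in [8, 5], and the entropy argument we use for it adapts Woodworth et al. [9].

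Ziyin et al. [11] study how noise moves the quantities that gradient flow conserves [18], and identity (1) is a law of this kind. Xu et al. [12] show that anisotropic label noise leads linear networks to sharper minima, while isotropic noise leads to the flattest ones. Hofmann [13] computes the flattening rate of a two-factor model at finite step size. These works use simultaneous updates. In Theorems 4.3(b) and 4.4 the noise is isotropic, and the update rule alone drives the sharpness to order $1/\eta$.

The algorithm with $\alpha=0$ is cyclic block gradient descent, whose convergence has been studied in general [14] and for DLNs [15]. To our recollection, an early version of [1] also tried it in an experiment on training speed. In two-player games, simultaneous and alternating updates are known to have different modified equations [16], and alternation can preserve volume and an exact energy [17]. Theorem 4.3(a) and Observation 4.6 are similar in spirit.

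## 6 Conclusions

ICS can be removed exactly, and doing so removes or reverses the implicit regularization of label-noise SGD. Santurkar et al. [1] found that BatchNorm can increase ICS, and separately suggested that it may favor flat minima. Our results show that more ICS and flatter minima can go together, although we do not prove that this explains BatchNorm.

Theorems 4.1 and 4.2 apply to nonlinear networks, but we have identified the end point of training only for linear ones. The noise floor of nonlinear networks and the critical case $\alpha=1/2$ of Theorem 4.4 remain open.

## References

[1] S. Santurkar, D. Tsipras, A. Ilyas, A. Mądry. How does batch normalization help optimization? NeurIPS 2018.

[2] S. Ioffe, C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. ICML 2015.

[3] G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT 2020.

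[4] A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS 2021.

[5] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR 2022.

[6] G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. Ann. Probab., 1991.

[7] K. J. Falconer. Differentiation of the limit mapping in a dynamical system. J. London Math. Soc., 1983.

[8] J. Z. HaoChen, C. Wei, J. D. Lee, T. Ma. Shape matters: Understanding the implicit bias of the noise covariance. COLT 2021.

[9] B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT 2020.

[10] F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. NeurIPS 2023.

[11] L. Ziyin, M. Wang, H. Li, L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. arXiv:2402.07193.

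[12] Y. Xu, P. Beneventano, I. Chuang, L. Ziyin. Does SGD seek flatness or sharpness? An exactly solvable model. arXiv:2602.05065.

[13] T. Hofmann. The map behind the flow: Finite-step gradient descent as a dynamical system. arXiv:2607.04993.

[14] A. Beck, L. Tetruashvili. On the convergence of block coordinate descent type methods. SIAM J. Optim., 2013.

[15] Y. Shin. Effects of depth, width, and initialization: A convergence analysis of layer-wise training for deep linear neural networks. Anal. Appl., 2022.

[16] M. Rosca, Y. Wu, B. Dherin, D. Barrett. Discretization drift in two-player games. ICML 2021.

[17] J. Bailey, G. Gidel, G. Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. COLT 2020.

[18] S. Du, W. Hu, J. D. Lee. Algorithmic regularization in learning deep homogeneous models. NeurIPS 2018.

[19] E. Candès, T. Tao. Near-optimal signal recovery from random projections. IEEE Trans. Inf. Theory, 2006.

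[20] S. Arora, Z. Li, K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. ICLR 2019.

## A Proofs

### A.1 Useful facts and setup

A prime denotes the value after one step, $\Delta$ the increment, and $\mathbb E_t$ the expectation given the past. We write $r=f-y$.

**Fact A.1 (Limit map of gradient flow [7, 5]).** On a small neighborhood of a compact set $K\subset\Gamma$, gradient flow on $\mathcal L$ converges to a point $\Phi(\theta)\in\Gamma$. The map $\Phi$ is $C^2$, $D\Phi\,\nabla\mathcal L=0$, and $D\Phi=P$ on $\Gamma$. On this neighborhood, the rank assumption gives $c\mathcal L\le\|\nabla\mathcal L\|^2\le C\mathcal L$ and $\|\theta-\Phi(\theta)\|\le C\sqrt{\mathcal L}$.

Taking the Laplacian of $D\Phi\,\nabla\mathcal L=0$ at a point of $\Gamma$ gives
$$D^2\Phi[\nabla^2\mathcal L]=-\tfrac12P\nabla T.\tag{2}$$

**Fact A.2 (Lévy's Borel–Cantelli lemma).** If $Z_t\ge0$ is uniformly bounded and determined by the steps up to $t$, then almost surely $\sum Z_t<\infty$ if and only if $\sum\mathbb E_tZ_t<\infty$.

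### A.2 Slow flow proofs

**Lemma A.3.** Fix a compact set $K\subset\Gamma$ and $N,S>0$. Let $\theta_0\in K$, and let $\tau$ be the exit time from a small compact neighborhood of $K$. With probability $1-o(1)$, uniformly over $t_1\le t_2\le\min(\tau,\eta^{-N})$ with $t_2-t_1\le S/\eta^2$,
$$\mathcal L(\theta_{t_2})\le\sqrt\eta,\qquad\Phi(\theta_{t_2})-\Phi(\theta_{t_1})=\eta^2\sum_{t_1\le t<t_2}b(\Phi(\theta_t))+o(1).$$

*Proof.* Write $g=\nabla\mathcal L_t$, and $j\prec i$ if layer $j$ is updated before layer $i$. For $t<\tau$, Taylor's theorem gives
$$\Delta\theta=-\eta g+(1-\alpha)\eta^2w+O(\eta^3),\qquad w_i=\sum_{j\prec i}\nabla^2_{ij}\mathcal L_t\,g_j .$$

Put $\ell=\mathcal L/\eta$. Since $\mathbb E_tg=\nabla\mathcal L$, Fact A.1 gives $\mathbb E_t\Delta\ell\le-c\eta\ell+C\eta$ and $|\Delta\ell|\le C\sqrt{\eta(1+\ell)}$. For an integer $p\ge2$, the binomial theorem yields
$$\mathbb E_t(\ell')^p\le(1-cp\eta)\ell^p+C_p\eta(1+\ell)^{p-1}\le(1-c\eta)\ell^p+C'_p\eta .$$
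Hence $\mathbb E[\mathcal L(\theta_t)^p\mathbf 1_{t\le\tau}]=O(\eta^p)$. Markov's inequality with $p>2N$ and a union bound prove the first claim.

Now also stop the process if $\mathcal L$ exceeds $\sqrt\eta$. We have
$$\Delta\Phi=-\eta D\Phi\,g+\eta^2\Big((1-\alpha)D\Phi\,w+\tfrac12D^2\Phi[gg^\top]\Big)+o(\eta^2).$$
The first term has conditional mean zero. It is $O(\eta^{5/4})$, because $g$ is $Df^\top$ applied to a bounded vector and $D\Phi\,Df^\top=0$ on $\Gamma$.

At a point of $\Gamma$, with $\zeta=m_t\odot\xi_t$,
$$g=-Df^\top\zeta,\qquad\nabla^2\mathcal L_t=Df^\top\operatorname{diag}(m_t)Df-\sum_a\zeta_a\nabla^2f_a .$$
Therefore $\mathbb E\,gg^\top=\sigma^2\nabla^2\mathcal L$ and
$$\mathbb E\big[\nabla^2_{ij}\mathcal L_t\,g_j\big]=\sigma^2\sum_a\nabla^2_{ij}f_a\nabla_jf_a=\tfrac{\sigma^2}2\nabla_iT_j .$$
In a random sweep, each $j\neq i$ precedes $i$ with probability $1/2$. By (2) and continuity, $\mathbb E_t\Delta\Phi=\eta^2b(\Phi(\theta_t))+o(\eta^2)$ for either sweep.

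The martingale differences are $O(\eta^{5/4})$. By Azuma's inequality, their sum over a given window exceeds $\eta^{1/8}$ in norm with probability at most $C\exp(-c\eta^{-1/4})$. A union bound over the windows finishes the proof. ∎

*Proof of Theorem 4.1.* Apply Lemma A.3 to a compact neighborhood of $\varphi([0,S])$ in $\Gamma$. Since $b$ is locally Lipschitz, Grönwall's inequality gives $\Phi(\theta_t)=\varphi(\eta^2t)+o(1)$ for $t\le\min(\tau,S/\eta^2)$. Also $\|\theta_t-\Phi(\theta_t)\|=O(\eta^{1/4})$, so $\tau>S/\eta^2$. In a plain network $T_i$ does not depend on $W_i$, which gives the last formula. ∎

*Proof of Theorem 4.2.* As a function of $W_i$, the sharpness $T_j$ is homogeneous of degree $2$ if $j\ne i$ and of degree $0$ if $j=i$. By Euler's identity,
$$\langle W_i,F_i\rangle=-2q\sum_{j<i}T_j-2\sum_{j>i}T_j .$$
The vector with blocks $-W_i$ and $W_{i+1}$, and zeros elsewhere, lies in $\ker Df$ and so is fixed by $P$. The left side of (1) thus equals $\frac{\sigma^2}2\big(\langle W_{i+1},F_{i+1}\rangle-\langle W_i,F_i\rangle\big)$, which proves (1).

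(a) Euler's identity also gives $T_2\ge\|y\|^2/\|W_2\|^2$. So $z=\|W_2\|^2-\|W_1\|^2$ increases, at a rate bounded below on compact sets. A solution with finite lifetime leaves every compact set. A global solution that returned to a compact set at arbitrarily late times would spend infinite time in a compact neighborhood of it. Then $z\to\infty$, which rules out such returns.

For the DLN with target $A$, take $\Gamma=\{W_k\cdots W_1=A\}$ and $Q_i=W_i\cdots W_1$, with $Q_0=I$. Then
$$T_i\ge c\|AQ_i^{-1}\|^2\|Q_{i-1}\|^2\ge c'\|W_i^{-1}\|^2 .$$
Each $W_i$ is a product of $A$ and inverses of the other layers. Hence the sublevel sets of $T$ in $\Gamma$ are compact, and $T\to\infty$.

(b) Put $\omega_i=q^{\,i-(k+1)/2}$, so that $\prod_i\omega_i=1$. Replacing each $W_i$ by $\sqrt{\omega_i}\,W_i$ preserves $f$ and replaces $T_i$ by $T_i/\omega_i$. Thus $\sum_iT_i/\omega_i\ge T_{\min}$ on $\Gamma$. Averaging (1) over $[0,S]$ shows that the time average of $T_i$ is $\omega_i\mu_S+o(1)$, with $\mu_S$ independent of $i$. It follows that $k\mu_S\ge T_{\min}-o(1)$. Summing over $i$ gives the bound. ∎

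### A.3 Finite learning rate proofs

*Proof of Theorem 4.3.* (a) Let $\beta=W^\top v$ and $\bar h=1-h$. Let $e$ be the gradient of $\mathcal L_t$ with respect to $\beta$, so that $\|e\|^2=2\mathcal L_t$. Updating the first layer changes $\beta$ to $\beta-he$. By orthonormality, it changes $e$ to $\bar he$. Hence
$$W'=W-\eta ve^\top,\qquad v'=v-\eta\bar h\,W'e .$$
Expanding the squared norms gives
$$\bar h'=\bar h(1+z),\qquad z=2\eta^2\langle\beta-he,e\rangle-\eta^3\bar h\|W'e\|^2,$$
$$\eta\,\Delta\|W\|^2=-2\eta^2\langle\beta,e\rangle+\eta^2h\|e\|^2 .$$
Apply $1+z\le\exp z$. The terms $\langle\beta,e\rangle$ cancel, and for $\bar h\ge0$ we obtain
$$E'\le E\exp\big(-\eta^2h\|e\|^2-\eta^3\bar h\|W'e\|^2\big).\tag{3}$$

For the second claim, suppose $\sup h_t<1$. Then $\bar h_t\le E_t\le E_0\le(1-h_0)\exp h_0<1$, so $h_t$ is bounded away from zero. By (3), $E_t\to0$. Hence $h_t\to1$, a contradiction.

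(b) Here $e=r-\xi$.

*Step 1: the residual stays bounded.* Let $\rho=R^2+1$ and $R_1=6\sigma\sqrt n+4\rho+\|y\|$. We show by induction that, for small $\eta$,
$$\bar h>0,\qquad E\le\exp(\eta R^2),\qquad\|r\|\le R_1 .$$
These hold initially. If they hold at some step, then $\eta\Delta\|W\|^2=O(\eta^2)$, and so
$$\eta\bar h\|W'\|^2\le\bar h\,(\eta\rho-\log\bar h)\le\eta\rho+\min(h,0.4).\tag{4}$$
Thus $z=O(\eta^2)$ and $\bar h'>0$, while (3) gives $E'\le E$. Next,
$$r'-\xi=(I-B)(r-\xi),\qquad B=hI+\eta\bar h\,W'^\top W' .\tag{5}$$
If $\|v\|^2\ge\rho$, then (4) gives $hI\preceq B\preceq\min(3h,\frac32)I$. Hence $\|r'\|\le(1-h/2)\|r\|+3h\sigma\sqrt n\le R_1$. If $\|v\|^2<\rho$, then (4) gives $\|W'\|^2\le4\rho$. Also $\|v'\|^2\le4\rho$, so $\|r'\|\le4\rho+\|y\|\le R_1$.

*Step 2: a dichotomy.* The sequence $E_t$ decreases to a limit. If the limit is zero, then $\bar h_t\to0$. By (4), $\|I-B\|_{\rm op}\le\bar h(1+\eta\rho-\log\bar h)\to0$, and (5) gives the theorem.

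If the limit is positive, then (3) shows that $\sum h_t\|e_t\|^2$ and $\sum\bar h_t\|W_{t+1}e_t\|^2$ are finite. Since $\|We\|^2\le2\|W'e\|^2+2\eta h\|e\|^4$, so is $\sum\bar h_t\|W_te_t\|^2$. The summands are uniformly bounded, with $\mathbb E_t\|e_t\|^2\ge n\sigma^2$ and $\mathbb E_t\|W_te_t\|^2\ge\sigma^2\|W_t\|^2$. By Fact A.2, almost surely on this event $\sum h_t<\infty$ and $\sum\bar h_t\|W_t\|^2<\infty$. Thus $\sum\|\theta_t\|^2<\infty$.

*Step 3: the second case is negligible.* Fix the noise sequence. One step is a composition of two maps, each affine in the layer it updates, with Jacobian determinants $(1-h)^n$ and $\det(I-\eta W'W'^\top)$. On the unit ball, a step is therefore injective, with determinant at least $\exp(-C\eta\|\theta\|^2)$.

Let $Z_j$ be the set of states at time $j$ whose orbits satisfy $\sum_{t\ge j}\|\theta_t\|^2\le1$. On $Z_j$, the maps $\theta_j\mapsto\theta_t$ are injective, have determinants bounded below uniformly in $t$, and tend to zero pointwise. If $Z_j$ had positive measure, Egorov's theorem would give a subset of positive measure that is mapped into arbitrarily small balls. This is impossible, so $Z_j$ is null.

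The map $\theta_0\mapsto\theta_j$ is polynomial, with Jacobian determinant $1$ at the origin. The preimage of $Z_j$ is therefore null as well. A union over $j$ and Fubini's theorem finish the proof. ∎

*Proof of Theorem 4.4.* A balanced minimum with scalar output has the form $W_1=\nu_1w^\top$ and $W_i=a_i\nu_i\nu_{i-1}^\top$, with unit vectors $\nu_i$, $\nu_k=1$, and $a_i=\|w\|$. Every layer update preserves this form with the same $\nu_i$. We may thus take $f=a_2\cdots a_k\,w$.

Put $x_1=\|w\|^2$ and $x_i=a_i^2$, so that $h=\eta x_2\cdots x_k$. On $\Gamma=\{f=y,\ a_i>0\}$ we have $\prod_i x_i=\|y\|^2$ and $T_i=\lambda_i/x_i$, where $\lambda_1=n\|y\|^2$ and $\lambda_i=\|y\|^2$ for $i\ge2$.

**The case $\alpha>1/2$.** Let $V=\sum_i(x_{i+1}-x_i)^2$. By (1) with $q>0$,
$$\dot V\le C-c\sum_i\Big(\frac{x_i}{x_{i+1}}+\frac{x_{i+1}}{x_i}\Big).$$
Both $V$ and the last sum have compact sublevel sets in $\Gamma$. So there is $V_0>0$ such that $\dot V\le-1$ wherever $V\ge V_0$. The flow preserves $\{V\le V_0+1\}$ and maps it into $\{V\le V_0\}$ in unit time.

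Apply Lemma A.3 with $K=\{V\le V_0+2\}$, and Grönwall's inequality on successive windows of $\lceil\eta^{-2}\rceil$ steps. With probability $1-o(1)$, the iterates stay near $K$ until $t_*$, with $\mathcal L\le\sqrt\eta$. Both limits are therefore zero.

**The case $\alpha<1/2$.** Write $\bar\alpha=1-\alpha$ and $h^*=(1-2\alpha)/\bar\alpha\in(0,1]$. We fix $\delta\in(0,h^*/4)$, then a large $M$, and then let $\eta\to0$. The constants $c$ and $C$, and those implicit in Step 2, do not depend on $\delta$ or $M$.

*Step 1: leaving the flat region.* The $x_i$ start equal, and by (1) their consecutive differences strictly increase along the slow flow. By Theorem 4.2(a), $x_k\to\infty$ and $x_1\to0$. Thus $T_1\to\infty$, while $T_2,\dots,T_k$ stay bounded. By (1), the derivative of $x_k-x_2$ becomes negligible compared with that of $x_2-x_1$. Hence $x_2\to\infty$ and $x_k/x_2\to1$.

By Theorem 4.1, there is a time $t_0=O(\eta^{-2})$ at which, with probability $1-o(1)$,
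$$x_2\ge3M,\qquad|x_i-x_2|\le0.01x_2\ \ (i\ge2),\qquad\|r\|\le1,\qquad h=O(\eta).$$

*Step 2: one update.* Call a state *admissible* if
$$x_i\ge M\ \text{ and }\ \tfrac12\le x_i/x_2\le2\ \ (i\ge2),\qquad h\le\tfrac32,\qquad\|r\|\le3(\sigma\sqrt n+1).$$
At such a state put $\varepsilon=\eta/x_2\le h/M$ and $e=r-\xi$. Let $f^{(i)}$ and $e^{(i)}$ be the values of $f$ and $e$ after $i$ layers are updated. Then $f^{(1)}=f-he$ and $e^{(1)}=(1-h)e$. For $i\ge2$, updating layer $i$ multiplies $a_i$ and the output by $1-\eta p_i/x_i$, where
$$p_i=\alpha\langle e,f\rangle+\bar\alpha\langle e^{(i-1)},f^{(i-1)}\rangle .$$
Hence $f'=f-he+O(\varepsilon)$ and
$$p_i=(1-\bar\alpha h)\langle e,f\rangle-\bar\alpha h(1-h)\|e\|^2+O(\varepsilon).$$
It follows that
$$\Delta x_i=-2\eta p_i+O(\eta\varepsilon),\qquad\Delta x_1=-2\eta\langle e,f\rangle+\eta h\|e\|^2,$$
$$\Delta\|f\|^2=-2h\langle e,f\rangle+h^2\|e\|^2+O(\varepsilon).$$

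Define $Y=x_2-x_1+\bar\alpha\eta\|f\|^2$. Since $x_1\le C/M$, we have $|Y-x_2|\le1$. The terms $\langle e,f\rangle$ cancel in $\Delta Y$, and we obtain
$$\Delta Y=\bar\alpha\,\eta h\,(h^*-h)\|e\|^2+O(\eta\varepsilon),\qquad\Delta(x_i-x_2)=O(\eta\varepsilon)\ \ (i\ge2),\tag{6}$$
$$r'=(1-h)r+h\xi+O(\varepsilon).\tag{7}$$
As $|1-h|\le1-h/3$, equation (7) preserves the bound on $\|r\|$ when $M$ is large.

*Step 3: blocks.* Divide the time after $t_0$ into blocks of $\ell=\lceil\eta^{-1/2}\rceil$ steps. By symmetry of $\xi$, each step has $\|e\|^2\ge n\sigma^2$ with conditional probability at least $1/2$. By Azuma's inequality, with probability $1-o(1)$, at least a quarter of the steps in every block up to $t_*$ have this property. We work on this event.

Since $\Delta x_i=O(\eta)$, each of $x_2,\dots,x_k$ and $h$ changes by a factor $1+o(1)$ over a block of admissible states. For $M$ large in terms of $\delta$, (6) shows that over such a block:

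* if $h\le h^*-\delta$ at its start, $Y$ rises by at least $c\delta\eta\ell h$;
* if $h\ge h^*+\delta$ at its start, $Y$ falls.

*Step 4: growth.* Let $t_1$ be the first start of a block at which $h>h^*-\delta$. In each earlier block, (6) bounds the change of $x_i-x_2$ by $C/(\delta M)$ times the rise of $Y$. By induction over blocks, $x_2\ge3M-2$ and $|x_i-x_2|\le0.1x_2$ at all block starts up to $t_1$. In particular, the states remain admissible.

Since $h\ge c\eta Y$, each block multiplies $Y$ by at least $1+c\delta\eta^2\ell$, while $Y\le C/\eta$. Thus $t_1=O(\eta^{-2}\log(1/\eta))=o(t_*)$.

*Step 5: confinement.* At time $t_1$ we have $h=h^*-\delta+o(1)$, and $x_2,\dots,x_k$ are of order $\Lambda=\eta^{-1/(k-1)}$. Let $d_i$ be the value of $x_i-x_2$ at $t_1$. Run until time $t_*$, or until admissibility or the bound $|h-h^*|\le2\delta$ first fails.

During this period $\varepsilon=O(\eta/\Lambda)$. By (6) and $N<2+2/(k-1)$,
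$$x_i-x_2=d_i+O(\eta^{2-N}/\Lambda)=d_i+o(\Lambda).$$
Hence $h=H(Y)+o(1)$, where $H(Y)=\eta\prod_{i\ge2}(Y+d_i)$ is increasing on the relevant range. Over each block $H(Y)$ changes by $o(1)$. By Step 3, it rises when $h\le h^*-\delta$ and falls when $h\ge h^*+\delta$. Therefore $|h-h^*|\le\delta+o(1)$ throughout.

This also gives $x_2\ge(1-o(1))x_2(t_1)$, so $|x_i-x_2|\le(0.1+o(1))x_2$. Neither condition can then fail before $t_*$. As $\delta$ is arbitrary, $h_{t_*}\to h^*$.

*Step 6: the loss.* By (7),
$$\Delta\|r\|^2=-h(2-h)\|r\|^2+h^2n\sigma^2+2h(1-h)\langle r,\xi\rangle+O(\varepsilon).$$
Sum over $t_1\le t<t_*$ and divide by $t_*$. The left side telescopes to $o(1)$. The third term, stopped when admissibility fails, is a bounded martingale difference, so it contributes $o(1)$ in probability. The residual is bounded before $t_1=o(t_*)$. The average of $\|r\|^2/(n\sigma^2)$ is therefore
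$$\frac{h^*}{2-h^*}+O(\delta)+o(1)=1-2\alpha+O(\delta)+o(1).\qquad∎$$

### A.4 Remaining proofs

*Proof of Theorem 4.5.* Take $\Gamma=\{X\beta=y,\ u_j^2+v_j^2>0\text{ for all }j\}$. Here $T_1=n\|v\|^2$ and $T_2=n\|u\|^2$.

(a) For the random sweep, $b=0$. For the forward sweep, $F=2n(-u,v)$, which is tangent to $\Gamma$ and preserves $u\odot v$. The law of $X$ is invariant under signed permutations of its columns, so $\mathbb E[X^+X]=\frac{\mathbb E\operatorname{rank}X}{d}I$. Since $\beta_0=X^+X\beta^*$, the bound follows.

(b) Let $c=\alpha\sigma^2n/2$. The flow is $\dot u=-cu+\mu\odot v$ and $\dot v=-cv+\mu\odot u$, with $\mu(s)$ in the row space of $X$. Put $\pi_\pm=(v\pm u)^2/4$, which are positive at $s=0$. Then $\beta=\pi_+-\pi_-$ and
$$\log\frac{\pi_\pm(s)}{\pi_\pm(0)}+2cs=\pm2\int_0^s\mu .$$
These are the optimality conditions for minimizing the strictly convex function
$$\sum_{j,\pm}\Big(\pi_{\pm,j}\log\frac{\pi_{\pm,j}}{\pi_{\pm,j}(0)}-\pi_{\pm,j}+2cs\,\pi_{\pm,j}\Big)$$
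over $\pi_\pm\ge0$ with $X(\pi_+-\pi_-)=y$. The minimizer is strictly positive and continuous in $s$, so the flow exists for all time.

The first two terms are bounded below. Comparing with the positive and negative parts of $\beta^*$ gives
$$\|\beta(s)\|_1\le\sum_{j,\pm}\pi_{\pm,j}(s)\le\|\beta^*\|_1+O(1/s).$$
Uniqueness of the $\ell_1$ minimizer implies $\beta(s)\to\beta^*$. ∎

*Proof of Observation 4.6.* The unit contributes nothing if $u=0$ or $v=0$. So, to first order, the gradient in $(u,v)$ is $(M^\top v,Mu)$. Let $M''$ be the value of $M$ once layer $i$ has been updated. The linearized step is
$$u'=u-\eta\widetilde M^\top v,\qquad v'=v-\eta\alpha Mu-\eta(1-\alpha)M''u' .$$
The map $(u,v)\mapsto(u',v)$ has determinant one. Substituting $u=u'+\eta\widetilde M^\top v$ shows that $(u',v)\mapsto(u',v')$ has determinant $\det(I-\alpha\eta^2M\widetilde M^\top)$. ∎

*Proof of Observation 4.7.* The vector with $W_i$ in block $i$ and zeros elsewhere is tangent to $\Gamma$. As functions of $W_i$, $T_i$ is homogeneous of degree $-2$ and every other $T_j$ is homogeneous of degree $0$. Thus $\langle W_i,F_i\rangle=2T_i$ for either sweep, and $\frac d{ds}\|W_i\|^2=\frac{\sigma^2}2\langle W_i,F_i\rangle=\sigma^2T_i$. ∎
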